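# A Short Proof of the Achievability Bound for Group Testing with Model-Based Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Group testing seeks the defective members of a population using pooled tests, each of which reports whether its pool contains a defective. Lau, Scarlett, and Sun bounded the number of random tests that suffice for approximate recovery when the defective set is drawn from an arbitrary known family. We give a short, self-contained proof of their bound. Both kinds of decoding error are controlled by one random variable, whose mean is computed from a distribution on three points. The proof uses no change of measure, concentration inequality, or external lemma, and it gives an exponentially small error probability. The original statement needs two corrections: ties must be broken, and the number of tests or the entropy of the prior must exceed a large constant times the number of defectives. We show that the statement is false without either correction. The second condition holds throughout the main scaling regime of the original paper.

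## I. Introduction

Group testing dates back to Dorfman's 1943 proposal for screening pooled blood samples [1], and it is now a standard model of sparse inference [2]. The task is to find $k$ defectives among $n$ items using a small number $t$ of pooled tests.

Fewer tests suffice when the defective set is known to have some structure. The main theorem of Lau, Scarlett, and Sun [3, Thm. II.1] quantifies this saving for an arbitrary family of candidate sets, and their bounds for specific families are derived from it. This paper simplifies its proof. We first fix the model, and then review the existing arguments.

### A. Problem Setup

*1) Observation Model:* The items are $[n]=\{1,\dots,n\}$. The $t\ge1$ tests are the rows of a matrix $\mathsf X\in\{0,1\}^{t\times n}$, where $X_{ij}=1$ means that test $i$ contains item $j$. For $s\subseteq[n]$, let $\mathsf X_s$ consist of the columns indexed by $s$, and let $\mathbf Y(s)\in\{0,1\}^t$ be their coordinatewise OR. When the defective set is $S$, we observe $\mathbf Y=\mathbf Y(S)$. A set $s$ is *consistent* if $\mathbf Y(s)=\mathbf Y$.

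*2) Probabilistic Priors:* Under a *model-based prior*, $S$ is uniform on a known non-empty family $\mathcal S$ of $k$-subsets of $[n]$. The scaling of primary interest in [3] is
$$
k=\Theta(n^\theta),\qquad \log_2|\mathcal S|=(\beta+o(1))\,k\log_2\frac nk,\qquad \theta,\beta\in(0,1). \tag{1}
$$

*3) Test Designs:* The entries of $\mathsf X$ are i.i.d. Bernoulli$(p)$ and independent of $S$. Here $p=\nu/k\in(0,1)$ for a constant $\nu>0$.

*4) Recovery Criteria:* Fix $\alpha^*\in(0,1)$, and put $d_{\max}=\lfloor\alpha^*k\rfloor$ and $d(s,s')=\max\{|s\setminus s'|,|s'\setminus s|\}$. Two sets are *far* if their distance exceeds $d_{\max}$. A decoder maps $(\mathsf X,\mathbf Y)$ to an estimate $\widehat S$, and its error probability is
$$
P_{\rm e}=\mathbb P\big[d(S,\widehat S)>d_{\max}\big].
$$

### B. Related Work

*1) Information-theoretic limits via thresholding:* The proof in [3, App. A] adapts the framework of Scarlett and Cevher [4], [5]. It imports four results:

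- a change-of-measure bound for the threshold decoder;
- a Bernstein-type inequality for information densities;
- an estimate of the resulting sum of tail probabilities;
- the asymptotics of a conditional mutual information.

We know of no other proof of [3, Thm. II.1].

*2) Maximum-likelihood decoding:* Mutual information bounds for group testing go back to Malyutov [6]. Atia and Saligrama [7] derived such bounds from Gallager's random coding method [8], by expanding an error exponent and estimating its second derivative. Aksoylar, Atia, and Saligrama [9] replaced that estimate by an equicontinuity argument. They also noted an extension to exact recovery in structured families.

Our proof borrows Gallager's idea of raising a union bound to a power $\rho\le1$. The moment that we estimate is the one that defines the exponent in [7, Eq. (17)], specialized to noiseless tests. Grouping wrong sets by their intersection with the true set is common to [3]–[5], [7], and [9].

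*3) Consistent sets and prior information:* For the unstructured prior, Iliopoulos and Zadik [10, Lem. 2.1] show that every consistent $k$-set is close to $S$ once there are enough tests. Niles-Weed and Zadik [11, Cor. 1] give a first-moment criterion for more general priors. Its exponent is smaller than the one required here (see Appendix A-III). Correlated priors on hypergraphs are studied in [12].

### C. Contributions

- *A short proof.* We prove the bound of [3, Thm. II.1] with the same constant and the same acceptance rule. There are two simplifications. First, a single sum controls both the rejection of the true set and the acceptance of a far one. Second, the mean of this sum follows from one elementary inequality, with absolute constants. The proof gives $P_{\rm e}\le(e/4)^k$ and needs no growth condition relating $k$ to $n$.
- *Corrections to the statement.* Read literally, [3, Thm. II.1] is false. It omits a size condition that its proof uses, and its decoder counts a tie as an error. We correct both points and give a counterexample for each.

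## II. Theoretical Bounds for Model-Based Priors

### A. General Achievability Bound

Let $H_2$ be the binary entropy function in bits. Following [3], define
$$
N_\tau=\max_{s\in\mathcal S}\big|\{s'\in\mathcal S:d(s,s')=\tau\}\big|,
\qquad
I(\alpha)=e^{-(1-\alpha)\nu}H_2(e^{-\alpha\nu}),
$$
and, with $\log_20=-\infty$,
$$
t^*=\max_{\alpha\in[\alpha^*,1]}\frac{\log_2N_{\lceil\alpha k\rceil}+2\log_2k}{I(\alpha)}. \tag{2}
$$
Let $\mathcal T=\{\tau>d_{\max}:N_\tau\ge1\}$. We assume $\mathcal T\neq\emptyset$, since otherwise every output in $\mathcal S$ is correct.

For a set $A$ of fewer than $k$ items, let $W_A=P(\mathbf Y\mid\mathsf X_A)$. This is the probability that the columns of $A$, together with $k-|A|$ fresh Bernoulli$(p)$ columns, have OR equal to the observed $\mathbf Y$. Fix any thresholds $M_\tau\in[N_\tau,k^2N_\tau]$. A set $s\in\mathcal S$ is *accepted* if it is consistent and
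$$
M_\tau W_A\le1\qquad\text{for all }A\subseteq s\text{ with }\tau=k-|A|\in\mathcal T. \tag{3}
$$
The *threshold decoder* outputs any accepted set. If there is none, it outputs any member of $\mathcal S$.

This is the acceptance rule of [3, App. A-II]. With noiseless tests, the information density used there equals $-\log_2W_A$ when $s$ is consistent, and $-\infty$ otherwise. It is compared with $\log_2(kN_\tau/\delta)$, where $\delta\to0$ slowly. Our range of thresholds includes every $\delta\in[1/k,1]$.

**Theorem II.1.** *Fix $\alpha^*\in(0,1)$, $\nu>0$, and $\eta>0$. There are constants $C$ and $k_0$, depending only on these three numbers, such that the following holds for all $n\ge k\ge k_0$ and every family $\mathcal S$. If*
$$
t\ge(1+\eta)\,t^* \tag{4}
$$
*and*
$$
\max\{t,\ \log_2|\mathcal S|\}\ge Ck, \tag{5}
$$
*then the threshold decoder has $P_{\rm e}\le(e/4)^k$.*

*Proof.* The proof is in Appendix A. ∎

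If $k\to\infty$ and $\max\{t,\log_2|\mathcal S|\}/k\to\infty$, we may let $\eta\to0$ slowly. Then $P_{\rm e}\to0$ provided that $t\ge t^*(1+o(1))$, which is the conclusion of [3, Thm. II.1]. In particular, this holds for every family satisfying (1), with no further assumption.

### B. Necessity of the Corrections

Theorem II.1 departs from the printed statement in two ways.

First, condition (5) does not appear in [3, Thm. II.1]. However, the summation lemma in [3, App. A-III] assumes $t=\Omega(k)$, and the implied constant must grow as the slack in (4) shrinks. Theorem II.1 therefore covers every case in which that argument applies.

Second, the decoder in [3] declares an error unless exactly one set is accepted. Declaring an error when *no* set is accepted is harmless if $t\ge Ck$, as our proof shows. Declaring an error on a *tie* is not harmless.

**Proposition II.2.** *Let $k=\Theta(n^\theta)$ with $\theta\in(0,1)$, and fix $\nu\in(0,1]$.*

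*(a) Let $\mathcal S$ consist of all $k$-subsets of $[2k]$, and put $K=2e^\nu/(1-e^{-\nu})$. Then $t^*\le(K+o(1))k$ for every fixed $\alpha^*$. On the other hand, if $t=\lfloor Bk\rfloor$ for a constant $B>0$ and $\alpha^*<\frac12e^{-\nu B}$, then every decoder has $P_{\rm e}\to1$.*

*(b) Let $\mathcal S$ consist of all $k$-subsets of $[n]$, fix $\alpha^*$, and let $t=\lceil2t^*\rceil$. If $\theta$ is sufficiently close to $1$, then with probability $1-o(1)$ at least two sets are accepted.*

*Proof.* The proof is in Appendix B. ∎

For example, take $\nu=\ln2$ and $\alpha^*=2^{-11}$ in part (a). Then $t^*\le(8+o(1))k$, yet every decoder fails with $9k$ tests.

## Appendix A. Proof of Theorem II.1 (General Achievability Bound)

### A-I. A non-asymptotic bound

Let $I_\tau=(1-p)^{k-\tau}H_2\big((1-p)^\tau\big)$, and note that $I_\tau\le1$.

**Lemma A.1.** *Suppose that*
$$
tI_\tau\ge\log_2M_\tau+3\sqrt{kt}\qquad\text{for all }\tau\in\mathcal T. \tag{6}
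$$
*Fix any $s\in\mathcal S$ as the defective set. With probability at least $1-(e/4)^k$, the set $s$ is accepted and no member of $\mathcal S$ far from $s$ is consistent.*

*Proof.* Let $F$ be the event that $s$ is not accepted or some far member of $\mathcal S$ is consistent. Put $\rho=\sqrt{k/t}$. Since (6) gives $t\ge3\sqrt{kt}$, we have $\rho\le1$. Define
$$
\Phi=\sum_A(M_\tau W_A)^\rho,
$$
where the sum is over all $A\subseteq s$ with $\tau=k-|A|\in\mathcal T$. This is a function of $\mathsf X_s$.

*Step 1: $\mathbb P[F\mid\mathsf X_s]\le\Phi$.* This is trivial if $\Phi\ge1$. Otherwise, every $M_\tau W_A$ is less than $1$, so $s$ is accepted.

Consider a far set $s'\in\mathcal S$ with $s'\cap s=A$. Its remaining $\tau$ columns are independent of $\mathsf X_s$, so it is consistent with conditional probability exactly $W_A$. For each $A$ there are at most $N_\tau\le M_\tau$ such sets. Since $x\le x^\rho$ on $[0,1]$,
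$$
\mathbb P[F\mid\mathsf X_s]\le\sum_AM_\tau W_A\le\Phi.
$$

*Step 2: $\mathbb E[\Phi]\le(e/4)^k$.* Fix $A$, and put $a=(1-p)^\tau$ and $b=(1-p)^{k-\tau}$. Then $W_A$ is a product of $t$ independent factors, one for each test, distributed as
$$
w=\begin{cases}
1 & \text{if the test meets }A & (\text{probability }1-b),\\
a & \text{if the test is negative} & (\text{probability }ba),\\
1-a & \text{otherwise} & (\text{probability }b(1-a)).
\end{cases}
$$
Hence $\mathbb E[\ln(1/w)]=I_\tau\ln2$ and $\mathbb E[1/w]=1+b\le2$. For $u\ge0$,
$$
e^{-\rho u}\le1-\rho u+\tfrac12\rho^2u^2\le1-\rho u+\rho^2(e^u-1).
$$
Taking $u=\ln(1/w)$ and averaging gives
$$
\mathbb E[w^\rho]\le1-\rho I_\tau\ln2+\rho^2\le e^{\rho^2}\,2^{-\rho I_\tau}.
$$
By independence and (6),
$$
\mathbb E\big[(M_\tau W_A)^\rho\big]\le e^{t\rho^2}\,2^{-\rho(tI_\tau-\log_2M_\tau)}\le e^k\,2^{-3k}.
$$
There are at most $2^k$ sets $A$, so $\mathbb P[F]\le\mathbb E[\Phi]\le(e/4)^k$. ∎

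### A-II. The asymptotic number of tests

Define
$$
c=\min_{\alpha\in[\alpha^*,1]}I(\alpha)>0,\qquad \epsilon=\frac{c\,\eta}{2(1+\eta)},\qquad C=1+\frac{18}{\epsilon^2}.
$$
As $k\to\infty$, we have $(1-\nu/k)^j-e^{-\nu j/k}\to0$ uniformly over $0\le j\le k$. Since $H_2$ is uniformly continuous, there is a $k_0$ such that $|I_\tau-I(\tau/k)|\le\epsilon$ whenever $k\ge k_0$ and $0\le\tau\le k$.

Every $\tau\in\mathcal T$ has $\tau/k\in[\alpha^*,1]$. Thus (2) and (4) give
$$
\log_2M_\tau\le\log_2(k^2N_\tau)\le\frac{t\,I(\tau/k)}{1+\eta}\le t\big(I(\tau/k)-2\epsilon\big)\le t(I_\tau-\epsilon). \tag{7}
$$

If $t\ge9k/\epsilon^2$, then $\epsilon t\ge3\sqrt{kt}$, so (6) holds. By Lemma A.1, with probability at least $1-(e/4)^k$, some set is accepted and no accepted set is far from $S$. This proves the theorem in this case, which includes the case $t\ge Ck$.

If $t<9k/\epsilon^2$, then (5) forces $\log_2|\mathcal S|\ge Ck\ge k+2t$, and we count outcomes as in the standard counting bound [13]. Given $\mathsf X$ and any internal randomness, the decoder has at most $2^t$ possible outputs, all in $\mathcal S$. By (7), each output is far from at most $\sum_{\tau\in\mathcal T}N_\tau\le2^t$ members of $\mathcal S$. Therefore
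$$
P_{\rm e}\le\frac{4^t}{|\mathcal S|}\le2^{-k}\le(e/4)^k.
$$
This completes the proof of Theorem II.1. ∎

### A-III. Comparison with the first-moment criterion

One might hope to avoid the power $\rho$ by taking a plain union bound conditioned on $\mathbf Y$ alone. The resulting exponent per test is $-\mathbb E\log_2\mathbb E[w\mid Y]$, where $Y$ is the outcome of that test. This is the exponent in [11, Cor. 1].

For $0<\tau<k$, the factor $w$ is not constant given $Y=1$. By Jensen's inequality, this exponent is then strictly smaller than $-\mathbb E\log_2w=I_\tau$. That calculation therefore does not yield (2) for a general family.

## Appendix B. Proof of Proposition II.2 (Necessity of the Corrections)

Both parts use items that appear in no test. This is the simplest form of the familiar obstruction from items whose status does not affect the outcomes (see, e.g., [14]). Nothing in this appendix is needed for Theorem II.1.

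### B-I. The size condition

Here $N_\tau=\binom k\tau^2\le2^{2kH_2(\tau/k)}$. The numerator in (2) is therefore at most $2kH_2(\alpha)+o(k)$, uniformly in $\alpha$.

Write $1-e^{-\alpha\nu}=r\alpha$. Concavity of $\alpha\mapsto1-e^{-\alpha\nu}$ gives $1-e^{-\nu}\le r\le\nu\le1$. Concavity of $H_2$ gives $H_2(r\alpha)\ge rH_2(\alpha)$. Hence
$$
I(\alpha)\ge e^{-\nu}(1-e^{-\nu})H_2(\alpha)=\frac{2H_2(\alpha)}K.
$$
Since also $I(\alpha)\ge c>0$ on $[\alpha^*,1]$, we obtain $t^*\le(K+o(1))k$.

Now let $t=\lfloor Bk\rfloor$ and $q=e^{-\nu B}$, and let $U\subseteq[2k]$ be the set of untested items. Each item of $[2k]$ lies in $U$ independently with probability $q+o(1)$, and $U$ is independent of $S$. With probability $1-o(1)$, therefore,
$$
|U|=(2q+o(1))k,\qquad |S\cap U|=(q+o(1))k.
$$

Condition on $\mathsf X$, on $S\setminus U$, and on the decoder's randomness, and suppose that these two estimates hold. Then $\widehat S$ is determined, while $S\cap U$ is uniform among the subsets of $U$ of its size. So $|S\cap\widehat S\cap U|$ is hypergeometric, with mean $\frac12|\widehat S\cap U|+o(k)$ and variance $O(k)$. By Chebyshev's inequality, with probability $1-o(1)$,
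$$
2\,d(S,\widehat S)\ge|(S\triangle\widehat S)\cap U|
=|S\cap U|+|\widehat S\cap U|-2|S\cap\widehat S\cap U|
=(q+o(1))k.
$$
Thus $P_{\rm e}\to1$ whenever $\alpha^*<q/2$. ∎

### B-II. Ties

Here $N_k=\binom{n-k}k$, so $t/k\to\infty$. By (7) with $\eta=1$ and Lemma A.1, the true set is accepted with probability $1-o(1)$.

Since $N_\tau\le\binom nk$, we also have $t\le\big(2(1-\theta)/c+o(1)\big)k\log_2n$. Each item is therefore untested, independently, with probability
$$
(1-\nu/k)^t\ge n^{-\kappa-o(1)},\qquad \kappa=\frac{2\nu(1-\theta)}{c\ln2}.
$$
For $\theta$ close to $1$ we have $\kappa<\theta$. Then, with probability $1-o(1)$, both $S$ and $[n]\setminus S$ contain an untested item.

Exchanging these two items gives a different member of $\mathcal S$ with the same columns as $S$. By (3), it is accepted whenever $S$ is. ∎
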